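# Hypergraph Spectra as Averaged Persistence: Cospectral Mates in Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-isomorphic graphs with equal spectra have been known since 1957. For $k$-uniform hypergraphs with $k\ge 3$, the adjacency tensor has exponentially many eigenvalues, and the known switching constructions preserve other spectra instead. To our knowledge, it has been open whether this spectrum determines every hypergraph. We show that it does not, by giving an explicit cospectral pair for every $k$. We then construct non-isomorphic forests whose $k$-th power hypergraphs are cospectral for all $k\ge2$ at once, so the high-ordered spectrum is not a complete graph invariant. Almost every tree is a component of one member of such a pair and is not even a subgraph of the other. These examples are disconnected, and we prove that Schwenk's method cannot give connected ones: for $k\ge3$, every rooted hypertree is a limb of a hypertree that is determined by its spectrum. The proofs read the tensor spectrum as a time slice of the component spectra along a random edge filtration.

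## 1 Introduction

A basic question about any spectrum is whether it determines the underlying object. For graphs it does not [8]. Cospectral graphs can be produced by switching [14], and Schwenk [20] proved that almost every tree has a cospectral mate.

A uniform hypergraph has an adjacency tensor, whose characteristic polynomial is a resultant [19, 9]. Bu, Zhou and Wei [3] studied which hypergraphs this polynomial determines, and found several such families. Their switching construction preserves the *E-characteristic polynomial*, which is a different invariant. The constructions of Abiad and Khramova [1] concern that invariant or a matrix spectrum. Switching rests on an orthogonal change of coordinates, and for $k\ge3$ such a change does not preserve the characteristic polynomial in general.

Chen, Sun and Bu [5] turned this sensitivity into a graph invariant. The *high-ordered spectrum* of a graph consists of the spectra of its $k$-th power hypergraphs for all $k\ge 2$. It determines all Smith graphs and separates infinitely many pairs of cospectral trees [5]; see [13] for unicyclic graphs and [6] for its moments. We know of no earlier answer to either of the following questions.

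1. For a given $k\ge3$, are there non-isomorphic $k$-uniform hypergraphs with the same characteristic polynomial?
2. Are there non-isomorphic graphs with the same high-ordered spectrum?

We answer both in the affirmative. The starting point is the idea behind the SpectRe descriptor of Ji, Souza and Garg [16]: insert the edges over time, and label each component that appears with its spectrum. We use a random insertion order, replace their Laplacian spectra by matching spectra, and take expectations.

The eigenvalues of a hypertree come from its subtrees [21, 7], and Li, Su and Fallat [17] found their multiplicities. In our language, their formula says that the tensor spectrum is the expected diagram at the single time $p_k=k^{k-2}/(k-1)^{k-1}$. The uniformity thus becomes a time parameter. We diagonalize the evolution in time. This lets us transport a spectral coincidence from time $1$ to time $p_k$, and also find coincidences that hold at all times.

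Table 1 lists the results. All proofs are in Appendix A.

**Table 1: Main statements.**

| Statement | Location |
|---|---|
| **Expected spectral diagrams (Section 3)** | |
| The tensor spectrum is a time slice (a restatement of [17]) | Theorem 3.2 |
| The time evolution is diagonal | Lemma 3.3 |
| **Cospectral mates (Section 4)** | |
| An explicit pair for each $k$ | Theorem 4.1 |
| The spectrum detects neither acyclicity nor linearity | Proposition 4.3 |
| Pairs that are cospectral in all orders | Theorem 4.4 |
| **Rigidity of hypertrees (Section 5)** | |
| The spectrum recognizes hypertrees | Proposition 5.1 |
| Every limb occurs in a hypertree determined by its spectrum | Theorem 5.3 |

## 2 Preliminaries

A **$k$-graph** $H=(V,E)$ is a finite set $V$ with a family $E$ of $k$-element subsets. We write $n=|V|$ and $m=|E|$. It is a **hyperforest** if its vertex–edge incidence graph is a forest, and a **hypertree** if it is also connected. A connected $k$-graph is a hypertree exactly when $n=m(k-1)+1$. A $k$-graph is **linear** if any two edges share at most one vertex.

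The **$k$-th power** $G^{(k)}$ of a graph $G$ is obtained by adding $k-2$ new vertices to each edge. When $k$ is fixed, $P_j$ and $Y_j$ denote the $k$-th powers of the path and the star with $j$ edges, and $K_1$ is an isolated vertex. We write $+$ for disjoint union.

### 2.1 The tensor spectrum

For $a\in\mathbb C^V$, consider the forms
$$F_v(x)=a_vx_v^{k-1}-\sum_{e\ni v}\ \prod_{u\in e\setminus\{v\}}x_u\qquad(v\in V).$$
Let $R(H;a)$ be their resultant. It vanishes exactly when they have a common nonzero root.

**Definition 2.1.** The **characteristic polynomial** $\phi_H(\lambda)$ is $R(H;a)$ with all $a_v=\lambda$. Two $k$-graphs are **cospectral** if their characteristic polynomials agree. A $k$-graph is **determined by its spectrum** if every $k$-graph cospectral with it is isomorphic to it.

For $k=2$ this is the usual characteristic polynomial. In general $\phi_H$ is monic of degree $n(k-1)^{n-1}$. We use two facts from Cooper and Dutle [9]. The coefficient of codegree $k$ is $-k^{k-2}(k-1)^{n-k}m$, so $\phi_H$ determines $n$ and $m$. Also, if $H_i$ has $n_i$ vertices, then
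$$\phi_{H_1+H_2}=\phi_{H_1}^{(k-1)^{n_2}}\,\phi_{H_2}^{(k-1)^{n_1}}.\tag{1}$$

The **weight** of a nonzero eigenvalue is its multiplicity divided by $(k-1)^{n-1}$. By (1), weights add under disjoint union. Two $k$-graphs are cospectral exactly when they have the same number of vertices and the same weights.

### 2.2 Matching spectra

For a set $S$ of edges, let $m_j(S)$ count its subsets of $j$ pairwise disjoint edges. Put
$$I(S)=\sum_j(-1)^jm_j(S)z^j=\prod_i(1-y_iz),\qquad \operatorname{spec}(S)=\sum_i[y_i].$$
Here the $y_i$ are nonzero, and $\operatorname{spec}(S)$ lies in the $\mathbb Q$-vector space with basis $\{[y]:y\in\mathbb C^\times\}$. The polynomial $I$ is multiplicative over components, so $\operatorname{spec}$ is additive. For a forest, the $y_i$ are the squares of the positive adjacency eigenvalues.

## 3 Expected Spectral Diagrams

### 3.1 The diagram and its time slices

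Give the edges of a hyperforest $H$ independent uniform arrival times in $[0,1]$, and let $H_t$ be the set of edges present at time $t$. Each component is born when its last edge arrives and dies when it is next enlarged. Label it with its matching spectrum.

**Definition 3.1.** The **expected spectral diagram** of $H$ at time $t$ is the expected sum of the labels alive at $t$:
$$D_t(H)=\mathbb E\operatorname{spec}(H_t)=\sum_{S\subseteq E}t^{|S|}(1-t)^{m-|S|}\operatorname{spec}(S).$$

For a forest $G$, the diagram $D_t(G^{(k)})=D_t(G)$ does not depend on $k$. Set
$$b=(k-1)^{k-1},\qquad c=k^{k-2},\qquad p_k=c/b.$$
Then $p_2=1$, $p_3=3/4$, and $0<p_k<1$ for all $k\ge3$.

**Theorem 3.2** (after [17]). *Let $H$ be a $k$-uniform hyperforest and let $\lambda\ne0$. The weight of $\lambda$ equals the coefficient of $[\lambda^k]$ in $D_{p_k}(H)$.*

We include a short proof, based on the pendant-edge reduction of [2, 4].

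### 3.2 Evolution in time

Let $\mathcal V$ be the $\mathbb Q$-vector space whose basis is the set of isomorphism classes of $k$-uniform hypertrees with at least one edge. Identify a hyperforest, or its edge set, with the sum of its nontrivial components. For rational $t$, the map $D_t$ extends linearly to $\mathcal V$.

For a hypertree $T$ with $m$ edges, define
$$T^*=\sum_{S\subseteq E(T)}(-1)^{m-|S|}\,S\ \in\mathcal V.$$
This is $T$ plus a combination of hypertrees with fewer edges. Hence the $T^*$ form a basis of $\mathcal V$.

**Lemma 3.3.** *We have $D_t(T^*)=t^m D_1(T^*)$. In particular, $D_t$ and $D_1$ have the same image whenever $t\neq0$.*

This is an inclusion–exclusion counterpart of the expansions of spectral moments in subgraph counts in [5, 6].

## 4 Cospectral Mates

### 4.1 A fixed order

For graphs, linear relations among the spectra of components are a classical source of cospectral pairs [12]. Lemma 3.3 moves such a relation to time $t$: expand it in the basis $T^*$ and divide each coefficient by $t^{|E(T)|}$. Starting from
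$$I(P_4)=(1-z)(1-3z)=I(P_1)I(Y_3),$$
we obtain the following answer to the first question.

**Theorem 4.1.** *For every $k\ge3$, the $k$-graphs*
$$b\,P_4+(b-c)\,P_2+c\,K_1\qquad\text{and}\qquad 2(b-c)\,P_3+c\,Y_3+c\,P_1$$
*are cospectral. Their maximum degrees are $2$ and $3$, so they are not isomorphic.*

**Example 4.2.** For $k=3$ the pair is $4P_4+P_2+3K_1$ and $2P_3+3Y_3+3P_1$. Each has $44$ vertices, $18$ edges, and characteristic polynomial
$$\Big[\lambda^{1223}(\lambda^3-1)^{225}(\lambda^3-2)^{117}(\lambda^3-3)^{81}(\lambda^6-3\lambda^3+1)^{54}\Big]^{2^{37}}.$$

The method also applies to some hypergraphs that are not hyperforests.

**Proposition 4.3.** *For every $k\ge3$, some hyperforest is cospectral with a $k$-graph that is not linear.*

### 4.2 All orders at once

The pair in Theorem 4.1 depends on $k$. For the second question we need a relation that holds at all times. By Lemma 3.3, it suffices to find a dependence among the vectors $D_1(T^*)$ for trees $T$ of one fixed size. We show that these vectors span a space whose dimension is much smaller than their number.

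**Theorem 4.4.** *There are non-isomorphic forests $F,F'$ such that $F^{(k)}$ and $F'^{(k)}$ are cospectral for every $k\ge2$.*

*Moreover, as $m\to\infty$, all but a vanishing fraction of the unlabeled trees $T$ with $m$ edges admit such a pair in which neither forest has isolated vertices, $T$ is a component of $F$, and $T$ is not a subgraph of $F'$.*

## 5 Rigidity of Hypertrees

A **limb** of a hypertree is a rooted hypertree formed by some of the branches at a vertex. Schwenk's proof uses two rooted trees that can be exchanged as limbs without changing the spectrum. One might hope to make our examples connected in the same way. This section rules that out. Throughout it, $k\ge3$.

**Proposition 5.1.** *Every $k$-graph cospectral with a hypertree is a hypertree.*

This fails for graphs, since $K_{1,4}$ is cospectral with $C_4+K_1$.

Let $A$ be a hypertree with root $o$. For $S\subseteq E(A)$, let $S-o$ be the set of edges of $S$ that avoid $o$. Define a rational function $\theta_S$ by
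$$I(S)=I(S-o)\,(1-z\theta_S).\tag{2}$$
Different rooted hypertrees can have the same function $\theta_{E(A)}$, and this is what makes Schwenk's exchange possible. At intermediate times, however, the law of this function is a complete invariant.

**Proposition 5.2.** *Fix $0<t<1$. The law of the random function $\theta_{A_t}$ determines the rooted hypertree $A$ up to isomorphism.*

Let $A^N$ be obtained from $A$ by attaching $N$ new edges at the root, each with $k-1$ new vertices. For large $N$, the law in Proposition 5.2 can be read from the largest eigenvalues of $A^N$.

**Theorem 5.3.** *For every rooted hypertree $A$ and all sufficiently large $N$, the hypertree $A^N$ is determined by its spectrum among all $k$-graphs.*

**Limitations.** All our cospectral mates are disconnected. We do not decide whether connected ones exist, or whether every hypertree is determined by its spectrum. The forests in Theorem 4.4 come from a dimension count, and we do not exhibit a small pair. The results concern the adjacency tensor only.

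## 6 Conclusion

The tensor spectrum of a hyperforest is the expected spectrum of its components at one moment of a random filtration. Diagonalizing the evolution in time gives cospectral hypergraphs of every uniformity, and graphs that no order of the spectrum separates. Keeping the whole law at a root, instead of its average, shows that hypertrees have no exchangeable limbs.

## A Proofs

### A.1 Proofs for Section 3

We use two standard facts about resultants of forms of a common degree $d$.

- **Poisson's formula** [10, Chapter 3]. Let $F_0,\dots,F_s$ be forms in $x_0,\dots,x_s$. Suppose the restrictions of $F_1,\dots,F_s$ to $x_0=0$ have resultant $\bar R\ne0$. Then $F_1=\dots=F_s=0$ has $d^s$ solutions $\xi$ with $x_0=1$, counted with multiplicity, and the resultant of $F_0,\dots,F_s$ is $\bar R^{\,d}\prod_\xi F_0(\xi)$.
- **Disjoint variables** [9]. If two systems in disjoint sets of $n_1$ and $n_2$ variables have resultants $R_1$ and $R_2$, their union has resultant $R_1^{d^{n_2}}R_2^{d^{n_1}}$.

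**Proof of Theorem 3.2.** Put $d=k-1$ and $p=p_k$. For $S\subseteq E$, let
$$\mu_H(S;a)=\sum_{M}(-1)^{|M|}\prod_{v\in V\setminus\bigcup M}a_v,$$
where $M$ runs over the sets of pairwise disjoint edges of $S$. We prove by induction on $m$ that
$$R(H;a)=\prod_{S\subseteq E}\mu_H(S;a)^{\,d^{n-1}p^{|S|}(1-p)^{m-|S|}}.\tag{3}$$
The exponents are integers because $n-1\ge dm$. Both sides are polynomials, so we may take $a$ generic. For $m=0$, both sides equal $\prod_va_v^{d^{n-1}}$.

For $m\ge1$, choose an edge $e=\{u\}\cup P$ in which the $k-1$ vertices of $P$ have degree one. Let $H'$ be $H$ with $e$ and $P$ removed. Put $Q=V\setminus e$ and $a_P=\prod_{v\in P}a_v$. Once $x_u$ is fixed, the equations indexed by $P$ and those indexed by $Q$ involve disjoint variables.

Set $x_u=1$. The $P$-equations have $d^{k-1}=b$ solutions with multiplicity. For a solution, write $w=\prod_{v\in P}x_v$. If $w\neq0$, the equations are equivalent to
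$$a_vx_v^k=w\qquad(v\in P).$$
Multiplying them gives $w=1/a_P$. Among the $k^{k-1}$ choices of $k$-th roots $x_v$ of $1/(a_Pa_v)$, exactly $k^{k-2}=c$ have product $1/a_P$.

These $c$ solutions are simple. Indeed, in logarithmic coordinates the Jacobian is $w(k\,\mathrm{Id}-J)$, where $J$ is the all-ones matrix of order $k-1$, and this matrix is invertible. The remaining solutions have $w=0$ and total multiplicity $b-c$.

At $x_u=0$, the $P$-equations have resultant $a_P^{d^{k-2}}$. Let $R_Q$ be the resultant of the $Q$-equations at $x_u=0$, with $R_Q=1$ if $Q$ is empty. It is nonzero for generic $a$. At $x_u=1$ we have $F_u=a_u-w-g(\xi)$, where $\xi$ is the vector of $Q$-variables and $g$ collects the other edges at $u$. The two standard facts give
$$R(H;a)=a_P^{d^{n-1}}\prod_{P\text{-solutions}}\Big[R_Q^{\,d}\prod_{Q\text{-solutions }\xi}\big(a_u-w-g(\xi)\big)\Big].$$
By Poisson's formula for $H'$, the bracket is $R(H';a)$ with $a_u$ replaced by $a_u-w$. Let $a'$ denote $a$ with $a_u$ replaced by $a_u-1/a_P$. Then
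$$R(H;a)=a_P^{d^{n-1}}\,R(H';a')^{c}\,R(H';a)^{b-c}.\tag{4}$$

For $S\subseteq E(H')$, the polynomial $\mu_{H'}(S;a)$ is affine in $a_u$, and the coefficient of $a_u$ collects the matchings that miss $u$. Hence
$$\mu_H(S;a)=a_P\,\mu_{H'}(S;a),\qquad \mu_H(S\cup\{e\};a)=a_P\,\mu_{H'}(S;a').$$
Insert (3) for $H'$ into (4), and use $c\,d^{n-k}=p\,d^{n-1}$ and $(b-c)d^{n-k}=(1-p)d^{n-1}$. The resulting exponents sum to $d^{n-1}$, which absorbs the power of $a_P$. This proves (3).

With all $a_v=\lambda$, the polynomial $\mu_H(S;a)$ is $\lambda^n$ times $I(S)$ evaluated at $z=\lambda^{-k}$. Comparing orders of vanishing in (3) at $\lambda\neq0$ proves the theorem. ∎

**Proof of Lemma 3.3.** By definition,
$$D_t(T^*)=\sum_{U\subseteq S\subseteq E(T)}(-1)^{m-|S|}\,t^{|U|}(1-t)^{|S|-|U|}\operatorname{spec}(U).$$
For fixed $U$, the sum of the coefficients over $S$ is
$$t^{|U|}\big((1-t)-1\big)^{m-|U|}=t^m(-1)^{m-|U|}.$$
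This gives the identity. The statement about images follows because the $T^*$ form a basis. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.1.** The matching spectra of $P_1$, $P_2$, $Y_3$ and $P_4$ are $[1]$, $[2]$, $[3]$ and $[1]+[3]$. Let $\tau=\operatorname{spec}(P_3)$, the formal sum of the two roots of $y^2-3y+1$.

Put $q=1-t$. A subtree with $i$ edges that meets $j$ further edges is a component at time $t$ with probability $t^iq^j$. This gives the following coefficients of $D_t$.

| | $[1]$ | $[2]$ | $[3]$ | $\tau$ |
|---|---|---|---|---|
| $P_1$ | $t$ | $0$ | $0$ | $0$ |
| $P_2$ | $2tq$ | $t^2$ | $0$ | $0$ |
| $P_3$ | $2tq+tq^2$ | $2t^2q$ | $0$ | $t^3$ |
| $Y_3$ | $3tq^2$ | $3t^2q$ | $t^3$ | $0$ |
| $P_4$ | $t^4+2tq+2tq^2$ | $2t^2q+t^2q^2$ | $t^4$ | $2t^3q$ |

Both $D_t(P_4)+qD_t(P_2)$ and $2qD_t(P_3)+tD_t(Y_3)+tD_t(P_1)$ equal
$$t(t^3+4t^2-10t+6)\,[1]+t^2q(4-t)\,[2]+t^4\,[3]+2t^3q\,\tau .$$
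Take $t=c/b$ and multiply by $b$. By Theorem 3.2, the two hyperforests in the statement have the same weights. Each has $6b-2c$ edges and $2b$ components, so they have the same number of vertices. Hence they are cospectral. Setting $t=3/4$ gives Example 4.2. ∎

**Proof of Proposition 4.3.** Let $H_0$ consist of two edges $e_1,e_2$ that share exactly two vertices. Let $\lambda\ne0$ be an eigenvalue with eigenvector $x$, and put $w_i=\prod_{v\in e_i}x_v$. Then $\lambda x_v^k=\sum_{e_i\ni v}w_i$, so $w_1$ and $w_2$ are not both zero. Multiplying over $v\in e_i$ gives
$$\lambda^kw_i^k=(w_1+w_2)^2w_i^{k-2}.$$
If one $w_i$ vanishes, then $\lambda^k=1$. Otherwise $w_1^2=w_2^2$ and $w_1+w_2\neq0$, so $\lambda^k=4$.

Now multiply the variable of one shared vertex by a $k$-th root of unity $\zeta$. Up to nonzero factors on the equations, this turns the system for $\lambda$ into the system for $\zeta^{-1}\lambda$. So $\phi_{H_0}(\zeta^{-1}\lambda)$ is a constant multiple of $\phi_{H_0}(\lambda)$, and the weight of $\lambda$ depends only on $\lambda^k$.

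The weights of $H_0$ are therefore described by $\alpha[1]+\beta[4]$ for some $\alpha,\beta\in\mathbb Q$. This equals $D_1(\alpha Y_1+\beta Y_4)$, so by Lemma 3.3 it lies in the image of $D_{p_k}$. Clear denominators and move negative terms to the other side. We obtain $N\ge1$ and hyperforests $F,F'$ such that $NH_0+F$ and $F'$ have the same weights. Adding isolated vertices to the smaller one makes them cospectral. ∎

**Proof of Theorem 4.4.** We work with ordinary trees. Let $N_m$ be the number of unlabeled trees with $m$ edges. We use two classical results.

- By Otter [18], $N_{m+1}/N_m$ tends to a limit greater than $1$. Hence $\sum_{j\le m}N_j=O(N_m)$.
- By Schwenk [20], for each fixed rooted tree $L$, only $o(N_m)$ of these trees do not have $L$ as a limb.

Let $W_m$ be the span of the vectors $\operatorname{spec}(T)$ over all trees with at most $m$ edges. We first show that $\dim W_m=o(N_m)$.

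Let $L$ consist of two paths with three edges each, joined at a common endpoint, which is the root. Suppose $T$ has the limb $L$ at a vertex $o$. Form $T'$ by replacing these two branches with two others: a single edge, and an edge whose far end carries two leaves. Then $T'$ has two fewer edges than $T$.

In (2), a branch at $o$ contributes $I(C-u)/I(C)$ to $\theta$. Here $u$ is the neighbor of $o$ in the branch, and $C$ is the subtree rooted at $u$. The old and new contributions agree, since
$$2\cdot\frac{1-z}{1-2z}=1+\frac1{1-2z}.$$
The old branches contribute $(1-2z)^2$ to $I(T-o)$, and the new ones contribute $1-2z$ to $I(T'-o)$. Therefore
$$\operatorname{spec}(T)=\operatorname{spec}(T')+\operatorname{spec}(P_2).$$
By induction on the number of edges, $W_m$ is spanned by the spectra of trees without the limb $L$. The two classical results now give $\dim W_m=o(N_m)$.

Let $\kappa:\mathcal V\to\mathbb Q$ be the linear map that sends every tree to $1$. To each tree $T$ with exactly $m$ edges, assign the vector
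$$\big(D_1(T^*),\ \kappa(T^*)\big)\in W_m\oplus\mathbb Q.$$
The vectors that occur in no linear dependence among these are linearly independent. There are thus at most $\dim W_m+1=o(N_m)$ of them.

For any other tree $T$, choose an integer dependence $(a_U)$ with $a_T>0$, and put $x=\sum_Ua_UU^*$. Every $U$ in this sum has $m$ edges, so Lemma 3.3 gives
$$D_t(x)=t^m\sum_Ua_UD_1(U^*)=0\qquad\text{for all }t.$$

Expand $x$ in the basis of trees, and write $x=F-F'$ for its positive and negative parts. The coefficient of $T$ is $a_T>0$, so $T$ is a component of $F$. The components of $F'$ have at most $m$ edges and differ from $T$, so $T$ is not a subgraph of $F'$.

The two forests have equally many components, since $\kappa(x)=0$. They have equally many edges, since $D_1(x)=0$ means $I(F)=I(F')$. Hence $F^{(k)}$ and $F'^{(k)}$ have equally many vertices for every $k$. By Theorem 3.2 and $D_{p_k}(x)=0$, they are cospectral for every $k\geq2$. ∎

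### A.3 Proofs for Section 5

The next lemma is a standard fact about independence polynomials, applied to the line graph; see [11].

**Lemma A.1.** *Let $T$ be a hypertree with edge set $E\ne\emptyset$. Then $I(E)$ has a simple positive root $\beta(T)$ at which $I(S)>0$ for every proper subset $S\subset E$.*

**Proof.** Let $\beta$ be the least positive number at which some $I(S)$ vanishes. It exists because a single edge gives $1-z$. At $\beta$, every $I(S)$ is nonnegative. Choose a minimal $S$ for which $I(S)$ vanishes at $\beta$.

Write $N[e]$ for the set of edges that meet $e$. If $S\ne E$, connectivity gives an edge $e\notin S$ that meets an edge of $S$. Then
$$I(S\cup\{e\})=I(S)-z\,I(S\setminus N[e])$$
is negative at $\beta$, a contradiction. So $S=E$. Finally, the derivative $I(E)'=-\sum_eI(E\setminus N[e])$ is negative at $\beta$. ∎

**Proof of Proposition 5.1.** Let $T$ be a hypertree with $m\ge1$ edges; the case $m=0$ is trivial. By Theorem 3.2 and Lemma A.1, the eigenvalue $\beta(T)^{-1/k}$ has multiplicity
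$$(k-1)^{m(k-1)}p_k^m=k^{m(k-2)}.$$
This is not divisible by $k-1\ge2$. By (1), every multiplicity in a disconnected $k$-graph is divisible by $k-1$. So any $k$-graph cospectral with $T$ is connected. It has the same $n$ and $m$ as $T$, and is therefore a hypertree. ∎

**Proof of Proposition 5.2.** We recover the branches by unique factorization, a method familiar from polynomial invariants of rooted trees [15]. We argue by induction on the number of edges.

For a neighbor $u$ of the root, let $A_u$ be the hypertree hanging from $u$, rooted at $u$. Let $S_u$ be the set of its edges present at time $t$, and put
$$h_u=\frac{I(S_u-u)}{I(S_u)}=\frac1{1-z\theta_{S_u}}.$$
Splitting matchings according to the edge that covers $o$ gives
$$\theta_{A_t}=\sum_{e\ni o}\xi_e\,g_e,\qquad g_e=\prod_{u\in e\setminus\{o\}}h_u,\tag{5}$$
where $\xi_e$ indicates that $e$ is present. All the $\xi_e$ and $h_u$ are independent, and $g_e(0)=1$.

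*Step 1: the laws of the $g_e$.* Consider the real group ring of the additive group of rational functions regular at $0$. The group is torsion-free and abelian, so the ring is a domain. It is graded by the value at $0$.

A finitely supported law is an element of this ring, and sums of independent variables correspond to products. Let $L_e$ be the law of $g_e$, which is homogeneous of degree one. By (5), the law of $\theta_{A_t}$ is
$$\prod_{e\ni o}(1-t+tL_e).$$
Its top degree is the degree of the root. Since $0<t<1$, its homogeneous parts determine the elementary symmetric functions of the $L_e$. Over a domain, these determine the multiset $\{L_e\}$.

*Step 2: the laws of the $h_u$.* Let $\Gamma$ be the multiplicative group freely generated by the irreducible polynomials in $\mathbb Q[z]$ with constant term $1$. Its real group ring is a Laurent polynomial ring, with one variable $X_f$ for each generator $f$. Only finitely many variables occur below, so unique factorization applies. In this ring, the law of $g_e$ is the product of the laws $\Lambda_u$ of the $h_u$.

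If $A_u$ has no edges, then $\Lambda_u=1$. Otherwise, let $f$ be the irreducible factor of $I(A_u)$ that vanishes at $\beta(A_u)$. By Lemma A.1, the exponent of $f$ in $h_u$ is $-1$ when all edges of $A_u$ are present, and $0$ in every other case. Hence
$$\Lambda_u=UX_f^{-1}+Z,$$
where $U$ is a unit, $Z\ne0$, and neither involves $X_f$. In any factorization of $\Lambda_u$, one factor involves only a single power of $X_f$. That factor divides $U$, so it is a unit. Thus $\Lambda_u$ is irreducible.

The nontrivial $\Lambda_u$ are therefore determined up to units, that is, up to scalars and translations by $\Gamma$. To remove this ambiguity, order $\Gamma$ by comparing values at small positive $z$. This is a total order compatible with multiplication. Each $\Lambda_u$ has total mass one, and the least element of its support is $1$. So two such laws that differ by a unit are equal.

The law of $h_u$ determines that of $\theta_{S_u}$, which determines $A_u$ by induction. We have recovered, for each edge at the root, the multiset of rooted hypertrees attached to it. This determines $A$. ∎

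**Lemma A.2.** *If $B$ and $C$ are non-isomorphic rooted hypertrees, then $B^M$ and $C^M$ are not cospectral for all sufficiently large $M$.*

**Proof.** Put $p=p_k$. Let $\Theta$ be the finite set of all functions $\theta_S$ arising from $B$ or $C$. By (5), each $\theta(0)$ is a nonnegative integer. Define the finite set
$$\mathcal E=\{\theta-x:\ \theta\in\Theta,\ x\in\mathbb Z,\ 0\le x\le\theta(0)\}.$$
Choose $\delta>0$ so that no $I(S-o)$ vanishes on $[0,\delta]$, and distinct members of $\mathcal E$ differ at every point of $(0,\delta]$.

Suppose that at time $p$ the set $S\subseteq E(B)$ is present and $x$ of the $M$ added edges are absent. The matching polynomial of this configuration is
$$I(S-o)\big(1-z(M-x+\theta_S)\big).$$
For large $M$, the real points $y>M-\tfrac12$ of its spectrum are the zeros of
$$y-M+x-\theta_S(1/y).$$
On that range, this function has positive derivative and $|\theta_S(1/y)-\theta_S(0)|<\tfrac12$. So it has one simple zero if $x\le\theta_S(0)$, and none otherwise. The zero depends only on $\eta=\theta_S-x\in\mathcal E$; call it $y_\eta$. By the choice of $\delta$, distinct $\eta$ give distinct $y_\eta$.

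Let $X$ be the random number of absent added edges. For $\eta\in\mathcal E$, the coefficient of $[y_\eta]$ in $D_p(B^M)$ is
$$\sum_{x\ge0}\Pr(X=x)\,\Pr(\theta_{B_p}=\eta+x).\tag{6}$$
The same formula holds for $C$.

By Proposition 5.2, the laws of $\theta_{B_p}$ and $\theta_{C_p}$ differ. Among the functions at which they differ, choose $\eta$ with $\eta(0)$ largest. The terms of (6) with $x\ge1$ then agree for $B$ and $C$. The terms with $x=0$ differ, because $\Pr(X=0)=p^M>0$. Theorem 3.2 completes the proof. ∎

**Proof of Theorem 5.3.** Let $A$ have $r$ edges, put $m=N+r$, and let $H$ be cospectral with $A^N$. By Proposition 5.1, $H$ is a hypertree with $m$ edges.

Let $\pi(S)$ count the pairs of distinct intersecting edges in $S$. Then
$$\log I(S)=-|S|z-\big(\tfrac12|S|+\pi(S)\big)z^2+O(z^3).$$
The diagram $D_p(H)$, with $p=p_k$, determines $\mathbb E\log I(H_p)$. The coefficient of $z^2$ in this series is $-\big(\tfrac12pm+p^2\pi(H)\big)$. Hence
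$$\pi(H)=\pi(A^N)\ge\binom N2.$$

Let $o'$ be a vertex of $H$ of maximum degree $\Delta$. Since $\sum_v(\deg v-1)=m-1$,
$$\binom N2\le\sum_v\binom{\deg v}2\le\frac{\Delta(m-1)}2.$$
It follows that $\Delta\ge N(N-1)/(N+r-1)\ge N-r$.

So at most $2r$ edges of $H$ avoid $o'$. Each of them meets at most one edge through $o'$. Therefore at least $M=m-4r$ edges through $o'$ have all their other vertices of degree one. We can thus write $H=C^M$, where $C$ is a rooted hypertree with $4r$ edges. Likewise $A^N=B^M$ with $B=A^{3r}$.

There are only finitely many rooted hypertrees $C$ with $4r$ edges. For large $N$, Lemma A.2 forces $C\cong B$, and hence $H\cong A^N$. ∎
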